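\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{argmin}

\title{Proximal Point Method for Vector Optimization on Hadamard Manifolds without the Completeness Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal point method for convex vector optimization on a Hadamard manifold $M$ is known to converge to a weakly efficient point if some point dominates all the iterates. We remove this assumption and classify the possible limit sets. Either the method converges to a weakly efficient point, or it accumulates on a compact subset of the ideal boundary $\partial M$ of angular diameter at most $\pi/2$, and every such nonempty subset occurs. The method converges in $M\cup\partial M$ for every convex objective if and only if $M$ is a visibility manifold. On any Hadamard manifold, we also show that for analytic objectives the existence of one efficient point implies convergence in $M$, and we find the speed and the direction of linear escape.\\

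\noindent{\bf Keywords:} Proximal method; Vector optimization; Ideal boundary; Visibility manifolds.

\noindent{\bf AMS:} 90C29, 90C25, 65K05, 53C23.
\end{abstract}

\section{Introduction}

The proximal point method for a convex function on a Hadamard manifold converges whenever a minimizer exists; see \cite{FO}, and \cite{Bacak} for Hadamard spaces. For vector problems the known results need more. Bento, Ferreira and Pereira \cite[Theorem 3.1]{BFP} considered a continuously differentiable map $F:M\to\mathbb{R}^m$, convex with respect to a cone $C$, and bounded regularization parameters. They proved that their proximal sequence $\{p^k\}$ converges to a weakly efficient point, provided that
\begin{equation}\label{A2}
\mbox{there is } q\in M \mbox{ with } F(q)\preceq_C F(p^k) \mbox{ for all } k.
\end{equation}
This is their assumption (A2). It concerns the output of the method, and it is usually secured by a completeness hypothesis on the image of $F$, as in Bonnel et al.\ \cite{BIS}. It can fail even if $F$ is smooth and has efficient points (Example~\ref{ex:smooth}). Later papers treat locally Lipschitz or quasiconvex objectives and inexact steps \cite{BCM,PBM}. They study limits and cluster points in $M$, and for a descent method the existence of such a point already forces \eqref{A2}.

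The present paper describes the method of \cite{BFP} without \eqref{A2}, in the compactification $\overline M=M\cup\partial M$. We prove the following.
\begin{itemize}
\item Either $\{p^k\}$ converges to a weakly efficient point, or its limit set is a nonempty compact subset of $\partial M$ of angular diameter at most $\pi/2$ (Theorem~\ref{th:main}). On every Hadamard manifold, every such subset is the limit set for some $C^2$ objective (Theorem~\ref{th:real}).
\item The whole sequence converges in $\overline M$ for every objective if and only if $M$ is a visibility manifold (Corollary~\ref{cor:vis}). This covers all Hadamard manifolds whose curvature is bounded above by a negative constant.
\item For analytic objectives, \eqref{A2} can be replaced by the existence of an efficient point (Corollary~\ref{cor:an}).
\item If the scalarization vectors have bounded variation and a limit in $\inte C$, the iterates have an explicit speed of escape. When it is positive, they converge to an efficient recession direction on any Hadamard manifold (Theorem~\ref{th:speed}). Mere convergence of the scalarization vectors is not enough (Example~\ref{ex:bv}).
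\end{itemize}

The closest earlier work concerns scalar problems and nonexpansive maps. Bauschke et al.\ \cite{BDM} conjectured that the orbits of a fixed-point-free nonexpansive map of $\mathbb{R}^n$ converge in direction. Ryu \cite{Ryu} gave a planar counterexample, and a separation theorem which yields the bound $\pi/2$ for such orbits; see \cite{DST,JDST} for related examples. Caprace and Lytchak \cite{CL} proved a radius bound $\pi/2$ at infinity for nested convex sets with empty intersection. Convergence of nonexpansive iterations to a boundary point in spaces of hyperbolic type goes back to Beardon \cite{Beardon} and Karlsson \cite{Karlsson}. For a scalar convex function with a negative asymptotic slope, convergence at infinity of the gradient flow or of its discretizations is proved in \cite{CL}, using \cite{KM}, and by Hirai and Sakabe \cite{HS} and Ohta \cite{Ohta}. These convergence theorems do not cover the vector method, whose scalarization changes with $k$ and whose feasible set depends on the current point. As far as we know, the classification of limit sets and the necessity of visibility are new even for $m=1$, and the former is new even in $\mathbb{R}^n$.

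Section~\ref{ssec1} collects the geometric facts that we use, and Section~\ref{sec2} recalls the method. The convergence theorems are in Section~\ref{sec3} and their converses in Section~\ref{sec4}. Section~\ref{sec5} contains closing comments.

\subsection{Notation and Terminology}\label{ssec1}

Throughout, $M$ is a finite-dimensional Hadamard manifold with distance $d$ and a base point $o$. The facts recalled here can be found in \cite[\S\S1--4]{BGS} and \cite[Chapters II.2, II.8, II.9]{BH}. Real-valued convex functions on $M$ are continuous, and projections onto closed convex sets are nonexpansive. For every geodesic $\gamma:[0,1]\to M$ and $p\in M$,
\begin{equation}\label{CN}
d^2(p,\gamma(t))\le(1-t)d^2(p,\gamma(0))+t\,d^2(p,\gamma(1))-t(1-t)d^2(\gamma(0),\gamma(1)).
\end{equation}

The \emph{ideal boundary} $\partial M$ is the set of classes of asymptotic geodesic rays, and $\gamma_{p,\xi}$ is the unit-speed ray from $p$ in the class $\xi$. We give $\overline M=M\cup\partial M$ the cone topology, in which it is homeomorphic to a closed ball. Points $x_j\in M$ converge to $\xi\in\partial M$ if and only if, for one and hence every $p$, we have $d(p,x_j)\to\infty$ and the unit-speed segments from $p$ to $x_j$ converge pointwise to $\gamma_{p,\xi}$. Sequences at bounded distance from each other have the same cluster points in $\partial M$. Topological terms always refer to the cone topology.

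Let $\angle_p$ denote the Riemannian angle at $p$. The \emph{angular metric} on $\partial M$ is $\angle(\xi,\eta):=\sup_{p\in M}\angle_p(\xi,\eta)$. The space $(\partial M,\angle)$ is CAT(1) \cite[II.9.13]{BH}; in particular, points at distance less than $\pi$ are joined by a geodesic of this metric. The manifold $M$ is a \emph{visibility manifold} \cite{EO} if any two distinct points of $\partial M$ are the ends of a geodesic line. This is equivalent to $\angle(\xi,\eta)=\pi$ for all $\xi\ne\eta$ \cite[\S4]{BGS}. It holds if the sectional curvature is at most $-\alpha^2<0$.

The \emph{Busemann function} $b_\xi(x):=\lim_{t\to\infty}(d(x,\gamma_{o,\xi}(t))-t)$ is convex, $1$-Lipschitz and of class $C^2$ (for the last property see \cite{HI}). It satisfies $b_\xi(o)=0$ and $\grad b_\xi(p)=-\gamma_{p,\xi}'(0)$. If $x_j\to\xi$, then $d(\cdot,x_j)-d(o,x_j)\to b_\xi$ pointwise. The angle between $\xi$ and $\eta$ at $\gamma_{p,\xi}(t)$ is nondecreasing in $t$ and tends to $\angle(\xi,\eta)$ \cite[II.9.8]{BH}. Hence
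\begin{equation}\label{bus}
\frac{d}{dt}\,b_\eta(\gamma_{p,\xi}(t))\le-\cos\angle(\xi,\eta),\qquad \lim_{t\to\infty}\frac{b_\eta(\gamma_{p,\xi}(t))}{t}=-\cos\angle(\xi,\eta).
\end{equation}

The \emph{asymptotic slope} of a convex function $g:M\to\mathbb{R}$ at $\xi\in\partial M$ is
\begin{equation}\label{slope}
g^\infty(\xi):=\lim_{t\to\infty}\frac{g(\gamma_{p,\xi}(t))}{t}=\sup_{t>0}\frac{g(\gamma_{p,\xi}(t))-g(p)}{t}\in(-\infty,+\infty].
\end{equation}
The next lemma is standard (see \cite{KLM,HS}); we include its short proof.

\begin{lemma}\label{lem:slope}
Let $g:M\to\mathbb{R}$ be convex. Then $g^\infty$ does not depend on $p$ and attains its minimum on $\partial M$. Moreover:
\begin{itemize}
\item[i)] if $x_j\to\xi\in\partial M$, then $g^\infty(\xi)\le\liminf_j g(x_j)/d(o,x_j)$;
\item[ii)] if $\kappa:=\max\{0,-\min g^\infty\}$ and $\varepsilon>0$, then $g+(\kappa+\varepsilon)d(o,\cdot)$ is bounded below.
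\end{itemize}
\end{lemma}
\begin{proof}
If $x_j\to\xi$, convexity along the segments from $p$ to $x_j$ gives, in the limit,
$$
\frac{g(\gamma_{p,\xi}(t))-g(p)}{t}\le\liminf_j\frac{g(x_j)}{d(o,x_j)},\qquad t>0.
$$
This proves i). Taking $x_j=\gamma_{q,\xi}(j)$ proves independence of $p$. As a supremum of continuous functions of $\xi$, the function $g^\infty$ attains its minimum. If ii) failed, there would be a sequence $x_j\to\xi\in\partial M$ with $g(x_j)\le-(\kappa+\varepsilon)d(o,x_j)$, contrary to i).
\end{proof}

\section{The Proximal Point Method for Vector Optimization}\label{sec2}

This section recalls the problem and the method, and proves the inequality on which the analysis rests.

Let $C\subset\mathbb{R}^m$ be a closed, convex, pointed cone with nonempty interior. We write $y\preceq_C y'$ if $y'-y\in C$, and $y\prec_C y'$ if $y'-y\in\inte C$. Let $F:M\to\mathbb{R}^m$. A point $p$ is \emph{efficient} if $F(q)\preceq_C F(p)$ implies $F(q)=F(p)$. It is \emph{weakly efficient} if no $q$ satisfies $F(q)\prec_C F(p)$.

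Let $Z$ be the compact set of unit vectors of the dual cone of $C$. Then $y\in C$ if and only if $\langle y,z\rangle\ge0$ for all $z\in Z$, so assumption (A1) of \cite{BFP} holds. The map $F$ is \emph{$C$-convex} if $F_z:=\langle F,z\rangle$ is convex for every $z\in Z$. Since $Z$ spans $\mathbb{R}^m$, such a map is continuous. We do not assume differentiability. The set of \emph{recession directions} of a $C$-convex map is
$$
R:=\{\xi\in\partial M~:~F_z^\infty(\xi)\le0 \mbox{ for all } z\in Z\}.
$$
By \eqref{slope}, $F(\gamma_{p,\xi}(t))\preceq_C F(p)$ for all $\xi\in R$, $p\in M$ and $t\ge0$.

For $e\in\inte C$ put
$$
f_e(y):=\min\{t\in\mathbb{R}~:~y\preceq_C te\}=\max_{z\in Z}\frac{\langle y,z\rangle}{\langle e,z\rangle}.
$$
This function is monotone for $\preceq_C$, and $f_e(y+te)=f_e(y)+t$. Choose numbers $\lambda_k>0$, unit vectors $e^k\in\inte C$ and a starting point $p^0$, and set $g_k:=f_{e^k}\circ F$. The method of \cite{BFP} is
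\begin{equation}\label{alg}
p^{k+1}:=\argmin_{p\in\Omega_k}\Big\{g_k(p)+\frac{\lambda_k}{2}d^2(p,p^k)\Big\},\qquad \Omega_k:=\{p\in M~:~F(p)\preceq_C F(p^k)\}.
\end{equation}
We always take $o=p^0$, and we write
$$
\bar\Omega:=\bigcap_{k\ge0}\Omega_k,\qquad d_k:=d(p^k,p^{k+1}),\qquad r_k:=d(p^0,p^k),\qquad T_k:=\sum_{j<k}\frac1{\lambda_j}.
$$
Thus \eqref{A2} says that $\bar\Omega\ne\varnothing$. The \emph{limit set} of $\{p^k\}$ is the set of its cluster points in $\overline M$.

\begin{lemma}\label{lem:basic}
Let $F$ be $C$-convex. Then $\{p^k\}$ is well defined, $\Omega_{k+1}\subset\Omega_k$, and
\begin{equation}\label{basic}
d^2(q,p^{k+1})+d_k^2+\frac{2}{\lambda_k}\big(g_k(p^{k+1})-g_k(q)\big)\le d^2(q,p^k),\qquad q\in\Omega_k.
\end{equation}
In particular:
\begin{itemize}
\item[i)] $\lambda_kd_k^2\le g_k(p^k)-g_k(p^{k+1})$;
\item[ii)] $d(q,p^{k+1})\le d(q,p^k)$ for all $q\in\Omega_{k+1}$;
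\item[iii)] $b_\eta(p^{k+1})\le b_\eta(p^k)$ for all $\eta\in R$.
\end{itemize}
\end{lemma}
\begin{proof}
The set $\Omega_k$ is closed and convex and contains $p^k$. The function $\varphi_k$ minimized in \eqref{alg} is continuous, coercive by Lemma~\ref{lem:slope}, and strongly convex by \eqref{CN}. So $p^{k+1}$ exists and is unique, and $p^{k+1}\in\Omega_k$ gives $\Omega_{k+1}\subset\Omega_k$. Along the segment from $p^{k+1}$ to $q\in\Omega_k$, minimality and \eqref{CN} give
$$
\varphi_k(p^{k+1})\le(1-t)\varphi_k(p^{k+1})+t\varphi_k(q)-\frac{\lambda_k}{2}t(1-t)d^2(q,p^{k+1}),\qquad 0<t<1.
$$
Rearranging, dividing by $t$ and letting $t\to0$, we get \eqref{basic}. Item i) is the case $q=p^k$. Item ii) holds because $g_k(q)\le g_k(p^{k+1})$ on $\Omega_{k+1}$. For iii), apply ii) to $q=\gamma_{p^{k+1},\eta}(t)$, subtract $d(o,q)$ from both sides and let $t\to\infty$.
\end{proof}

\section{Convergence Analysis}\label{sec3}

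We now study $\{p^k\}$ without \eqref{A2}. In place of boundedness of $\{\lambda_k\}$ we use the weaker condition known from the scalar theory \cite{FO,Bacak}:
\begin{description}
\item[{\bf (S)}] $\sum_{k=0}^\infty1/\lambda_k=\infty$.
\end{description}
Alternative a) of the next theorem is \cite[Theorem 3.1]{BFP} under (S) and without differentiability, and it is proved by the same Fej\'er argument.

\begin{theorem}\label{th:main}
Let $F$ be $C$-convex and assume {\bf (S)}. Exactly one of the following holds:
\begin{itemize}
\item[a)] $\bar\Omega\ne\varnothing$, and $\{p^k\}$ converges to a weakly efficient point;
\item[b)] $\bar\Omega=\varnothing$, $r_k\to\infty$, and the limit set $L$ is a nonempty compact subset of $R$ with
\begin{equation}\label{half}
\angle(\xi,\eta)\le\pi/2,\qquad \xi\in L,\ \eta\in R.
\end{equation}
In particular, $L$ has angular diameter at most $\pi/2$.
\end{itemize}
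If $M$ is a visibility manifold, then $\{p^k\}$ converges in $\overline M$ in both cases, and in case b) its limit $\xi$ is the only recession direction of $F$. If the sectional curvature is at most $-\alpha^2$ with $\alpha>0$, then in case b)
\begin{equation}\label{exprate}
\tan\Big(\frac12\angle_{p^0}(p^k,\xi)\Big)\le\exp(-\alpha r_k/2)\qquad\mbox{whenever } p^k\ne p^0.
\end{equation}
\end{theorem}
\begin{proof}
The sets $\Omega_k$ are closed and nested, so every cluster point of $\{p^k\}$ in $M$ lies in $\bar\Omega$.

Suppose that $\bar\Omega\ne\varnothing$. By Lemma~\ref{lem:basic} ii), $d(q,p^k)$ is nonincreasing for each $q\in\bar\Omega$. So $\{p^k\}$ is bounded and has a cluster point $\bar p\in\bar\Omega$, and the choice $q=\bar p$ gives $p^k\to\bar p$. Assume that $F(q)\prec_C F(\bar p)$ for some $q$. Then $\delta:=\min_{z\in Z}\langle F(\bar p)-F(q),z\rangle>0$. Since $\langle e^k,z\rangle\le1$ for $z\in Z$,
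$$
F(q)+\delta e^k\preceq_C F(\bar p)\preceq_C F(p^{k+1}),\qquad k=0,1,\ldots.
$$
Thus $q\in\Omega_k$ and $g_k(p^{k+1})-g_k(q)\ge\delta$. Summing \eqref{basic} gives $2\delta T_k\le d^2(q,p^0)$ for all $k$, which contradicts (S). This proves a).

Suppose that $\bar\Omega=\varnothing$. There is then no cluster point in $M$, so $r_k\to\infty$ and $L$ is a nonempty compact subset of $\partial M$. Let $\xi\in L$. By Lemma~\ref{lem:slope} i), a convex function that is bounded above on $\{p^k\}$ has nonpositive asymptotic slope at $\xi$. This applies to each $F_z$, so $\xi\in R$. By Lemma~\ref{lem:basic} iii), it also applies to $b_\eta$ for each $\eta\in R$. Then \eqref{bus} gives $-\cos\angle(\xi,\eta)\le0$, which is \eqref{half}.

On a visibility manifold, \eqref{half} forces $L=R=\{\xi\}$. Since $\overline M$ is compact, $p^k\to\xi$.

Finally, let the curvature be at most $-\alpha^2$ and put $\theta_k:=\angle_{p^0}(p^k,\xi)$. Comparison with the hyperbolic law of cosines gives
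$$
\cosh\big(\alpha\, d(p^k,\gamma_{p^0,\xi}(t))\big)\ge\cosh(\alpha r_k)\cosh(\alpha t)-\sinh(\alpha r_k)\sinh(\alpha t)\cos\theta_k.
$$
Divide by $\cosh(\alpha t)$ and let $t\to\infty$. The left side tends to $\exp(\alpha b_\xi(p^k))$, which is at most $1$ by Lemma~\ref{lem:basic} iii). Hence $\cos\theta_k\ge\tanh(\alpha r_k/2)$, and this is equivalent to \eqref{exprate}.
\end{proof}

\begin{remark}
If $\{F(p^k)\}$ is bounded, it converges by monotonicity to some $\bar y$, and in both cases no value of $F$ satisfies $F(q)\prec_C\bar y$. Indeed, such a $q$ would lie in $\bar\Omega$ and contradict a). Condition (S) cannot be weakened: for $m=1$, $C=\mathbb{R}_+$ and $F=b_\xi$ we have $p^k=\gamma_{p^0,\xi}(T_k)$, which converges to a nonoptimal point of $M$ whenever (S) fails.
\end{remark}

Inequality \eqref{half} also gives a condition on the data alone that excludes case b).

\begin{corollary}\label{cor:an}
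Let $F$ be $C$-convex and real analytic along every geodesic, and assume {\bf (S)}. If $F$ has an efficient point, then $\{p^k\}$ converges to a weakly efficient point, for every $p^0$ and every $\{e^k\}$.
\end{corollary}
\begin{proof}
Suppose that b) holds. Take $\xi\in L\subset R$ and an efficient point $p^*$. Since $F(\gamma_{p^*,\xi}(t))\preceq_C F(p^*)$, the map $F$ is constant on this ray. By analyticity it is constant on the whole geodesic line, so the other end $\eta$ of the line belongs to $R$. But $\angle(\xi,\eta)=\pi$, contrary to \eqref{half}.
\end{proof}

\begin{example}\label{ex:smooth}
The corollary fails for $C^\infty$ maps. Let $\psi:\mathbb{R}\to\mathbb{R}$ be smooth and convex, zero on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. Take $M=\mathbb{R}^2$, $C=\mathbb{R}^2_+$ and
$$
F(x,y)=\big(\psi(\exp(-x)-y)+(y-1)^2,\ y-1\big).
$$
The point $(0,1)$ is efficient. Let $p^0=(0,0)$, and let $e^k$ and $\lambda_k$ be constant. On $\Omega_0$ we have $y\le0$, so there $g_k$ is a positive multiple of the first component of $F$. If $p^k$ lies on the axis $y=0$, then replacing $(x,y)\in\Omega_k$, $y<0$, by $(x,0)$ preserves feasibility and lowers both terms in \eqref{alg}. So the iterates stay on the axis, where they form a scalar proximal sequence for a strictly decreasing function of $x$. Hence they tend to infinity.
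\end{example}

The next theorem gives convergence at infinity without visibility. Its number $\kappa$ is positive exactly when $F(\gamma(t))\preceq_C F(\gamma(0))-tu$ for some ray $\gamma$, some $u\in\inte C$ and all $t\ge0$. The comparison of length and energy in the proof follows the scalar argument of \cite{KLM,HS}, and \eqref{track} is a tracking estimate of the type introduced in \cite{KM}. What is added is the treatment of the moving constraints and scalarizations.

\begin{theorem}\label{th:speed}
Let $F$ be $C$-convex and assume {\bf (S)}. Suppose that $\sum_k\|e^{k+1}-e^k\|<\infty$ and $e:=\lim_k e^k\in\inte C$. Put $g:=f_e\circ F$ and $\kappa:=\max\{0,-\min g^\infty\}$. Then $r_k/T_k\to\kappa$. If $\kappa>0$, then $\{p^k\}$ converges to the unique minimizer $\xi$ of $g^\infty$, and
\begin{equation}\label{track}
d\big(p^k,\gamma_{p^0,\xi}(\kappa T_k)\big)/T_k\to0,\qquad g(p^k)/T_k\to-\kappa^2.
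\end{equation}
In that case $\xi$ is an efficient direction: no $\eta\in\partial M\setminus\{\xi\}$ satisfies $F_z^\infty(\eta)\le F_z^\infty(\xi)$ for all $z\in Z$.
\end{theorem}
\begin{proof}
The set $U:=\{e,e^0,e^1,\ldots\}$ is a compact subset of $\inte C$, so $\langle u,z\rangle\ge c>0$ on $U\times Z$. For $u,u'\in U$, the ratios $\langle u,z\rangle/\langle u',z\rangle$ are positive and differ from $1$ by at most $\|u-u'\|/c$. Therefore
$$
|f_{u'}(y)-f_u(y)|\le c^{-1}\|u-u'\|\,|f_u(y)|,\qquad y\in\mathbb{R}^m.
$$
It follows that $|g_k-g|\le\omega_k|g|$ and $|g_{k+1}-g_k|\le\delta_k|g|$ on $M$, where $\omega_k\to0$ and $\sum_k\delta_k<\infty$.

Put $E_k:=\sum_{j<k}\lambda_jd_j^2$ and $G_k:=g(p^0)-g(p^k)$. The sequence $\{G_k\}$ is nonnegative and nondecreasing, so $|g(p^j)|\le|g(p^0)|+G_k$ for $j\le k$. By Lemma~\ref{lem:basic} i),
$$
E_k\le g_0(p^0)-g_k(p^k)+\sum_{j<k}\delta_j|g(p^{j+1})|.
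$$
Fix $\varepsilon>0$ and split the last sum at an index $N$ with $\sum_{j\ge N}\delta_j<\varepsilon/2$. For a constant $A_\varepsilon$ independent of $k$, this gives the first of the inequalities
\begin{equation}\label{three}
E_k\le(1+\varepsilon)G_k+A_\varepsilon,\qquad G_k\le(\kappa+\varepsilon)r_k+A_\varepsilon,\qquad r_k^2\le T_kE_k.
\end{equation}
The second is Lemma~\ref{lem:slope} ii). The third follows from $r_k\le\sum_{j<k}d_j$ and the Cauchy--Schwarz inequality. Since $T_k\to\infty$ and $\varepsilon$ is arbitrary, \eqref{three} yields
\begin{equation}\label{upper}
\limsup_k r_k/T_k\le\kappa,\qquad\limsup_k G_k/T_k\le\kappa^2.
\end{equation}
This settles the case $\kappa=0$.

Let $\kappa>0$ and let $\xi$ be any minimizer of $g^\infty$. From $F_z\le\langle e,z\rangle g$ we get $F_z^\infty(\xi)\le-\kappa\langle e,z\rangle$. Put $\kappa_k:=\kappa\min_{z\in Z}\langle e,z\rangle/\langle e^k,z\rangle$, so that $0<\kappa_k\to\kappa$. By \eqref{slope},
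$$
F(\gamma_{p,\xi}(t))\preceq_C F(p)-\kappa te\preceq_C F(p)-\kappa_kte^k,\qquad p\in M,\ t\ge0.
$$
We may thus take $q=\gamma_{p^{k+1},\xi}(1)$ in \eqref{basic}, and we obtain $1+d_k^2+2\kappa_k/\lambda_k\le(1+d_k)^2$. Hence $d_k\ge\kappa_k/\lambda_k$ and $\liminf_k E_k/T_k\ge\kappa^2$. With \eqref{three} and \eqref{upper}, this gives $G_k/T_k\to\kappa^2$ and $r_k/T_k\to\kappa$.

Let $w_k$ be the midpoint of $p^k$ and $y_k:=\gamma_{p^0,\xi}(\kappa T_k)$. Since $g(y_k)\le g(p^0)-\kappa^2T_k$, convexity gives $\limsup_k g(w_k)/T_k\le-\kappa^2$. By Lemma~\ref{lem:slope} ii), $\liminf_k d(p^0,w_k)/T_k\ge\kappa$. Now \eqref{CN} gives
$$
\frac14d^2(p^k,y_k)\le\frac12r_k^2+\frac12\kappa^2T_k^2-d^2(p^0,w_k),
$$
and \eqref{track} follows. As $\exp_{p^0}^{-1}$ is nonexpansive, $T_k^{-1}\exp_{p^0}^{-1}p^k\to\kappa\gamma_{p^0,\xi}'(0)$, so $p^k\to\xi$. This holds for every minimizer $\xi$, so the minimizer is unique.

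Finally, suppose that $F_z^\infty(\eta)\le F_z^\infty(\xi)$ for all $z\in Z$. Then $F(\gamma_{p,\eta}(t))\preceq_C F(p)-\kappa te$, so $g^\infty(\eta)\le-\kappa$ and $\eta=\xi$.
\end{proof}

\begin{example}\label{ex:bv}
Bounded variation cannot be replaced by $\|e^k-e\|=O(1/k)$, even for linear maps. Take $M=\mathbb{R}^3$, $C=\mathbb{R}^3_+$, $e=(1,1,1)/\sqrt3$, and let $F$ have components $-\langle n_i,x\rangle$, where
$$
n_1=(1,0,0),\qquad n_2=(0,1,0),\qquad n_3=(-1,3,1).
$$
Here $\kappa>0$. By the optimality conditions, $p^{k+1}=p^k+\Delta$ provided that $\langle n_i,\Delta\rangle\ge0$ for all $i$ and $\lambda_k\Delta=\sum_i(\mu_i/e^k_i+\nu_i)n_i$. In this formula $\mu$ is a probability vector supported on the indices that minimize $\langle n_i,p^k+\Delta\rangle/e^k_i$, and $\nu\ge0$ is supported on the indices with $\langle n_i,\Delta\rangle=0$. So two moves are available from a point $(s,s,w)$ with $s\ge10$ and $w\ge0$:
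\begin{itemize}
\item the step $\Delta=(1,1,0)$, with $e^k=e$ and $\lambda_k=\sqrt3/2$;
\item the step $\Delta=(10,3,1)=11n_1+n_3$, with $e^k$ proportional to $(1+10/s,1,1)$ and $\lambda_k=1/(11e^k_1)$, followed by the step $(0,7,0)$, with $e^{k+1}=e$ and $\lambda_{k+1}=\sqrt3/7$.
\end{itemize}
Both end at a point of the same form. Start at $(10,10,0)$ and alternate sufficiently long runs of the two moves. Then $\|e^k-e\|=O(1/k)$ and $\{\lambda_k\}$ stays in a compact subset of $(0,\infty)$. Yet the limit set contains the directions of both $(1,1,0)$ and $(10,10,1)$.
\end{example}

\section{Classification of the Limit Sets}\label{sec4}

This section shows that the bound $\pi/2$ in Theorem~\ref{th:main} is the only restriction on a limit set at infinity. We first build a convex function whose proximal sequence follows a given broken geodesic. For the related Euclidean problem of fitting a convex function to a given curve, see \cite{DL}.

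Let $\xi_j\in\partial M$, $\ell_j\ge1$ and $a_j>0$ satisfy, for all $i,j\ge0$,
\begin{gather}
\angle(\xi_i,\xi_j)\le\pi/2,\qquad\angle(\xi_j,\xi_{j+1})\le\pi/3,\label{dirs}\\
a_{j+1}\le a_j/8,\qquad a_{j+1}\ell_{j+1}\le a_j\ell_j/2.\label{slopes}
\end{gather}
Put $v_0:=o$, $v_{j+1}:=\gamma_{v_j,\xi_j}(\ell_j)$ and $s_j:=\sum_{i<j}\ell_i$. Let $\sigma:[0,\infty)\to M$ be the unit-speed broken geodesic with vertices $\sigma(s_j)=v_j$.

\begin{proposition}\label{prop:fit}
Suppose that $d(o,v_j)\to\infty$. Let $0=t_0<t_1<\cdots$ tend to infinity and include every $s_j$. Then there is a convex $C^2$ function $g:M\to(0,\infty)$ such that, whenever $[t_k,t_{k+1}]\subset[s_j,s_{j+1}]$,
\begin{equation}\label{fit}
\sigma(t_{k+1})=\argmin_{p\in M}\Big\{g(p)+\frac{a_j}{2(t_{k+1}-t_k)}\,d^2(p,\sigma(t_k))\Big\}.
\end{equation}
\end{proposition}
\begin{proof}
The function $g$ will be a smoothed maximum of the convex $C^2$ functions
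$$
h_j(x):=c_j+a_j\big(b_{\xi_j}(x)-b_{\xi_j}(v_j)\big),\qquad c_j:=\sum_{i\ge j}a_i\ell_i\le2a_j\ell_j.
$$
Let $H:[0,\infty)\to(0,\infty)$ be the piecewise affine function with $H(s_j)=c_j$ and slope $-a_j$ on $[s_j,s_{j+1}]$. Then $h_j\circ\sigma=H$ on $[s_j,s_{j+1}]$.

\emph{Step 1: comparison along $\sigma$.} Since $h_j$ is $a_j$-Lipschitz and $\{a_i\}$ decreases,
\begin{equation}\label{before}
h_j(\sigma(s))\le c_j+a_j(s_j-s)\le H(s),\qquad s\le s_j.
\end{equation}
By \eqref{bus} and \eqref{dirs}, $h_j\circ\sigma$ is nonincreasing, and its slope on $[s_{j+1},s_{j+2}]$ is at most $-a_j/2$. On that interval $H$ has slope $-a_{j+1}\ge-a_j/8$. For $s\ge s_{j+2}$ we have $H(s)>0$, while
$$
h_j(\sigma(s))\le c_{j+1}-a_j\ell_{j+1}/2\le(2a_{j+1}-a_j/2)\ell_{j+1}\le-a_j\ell_{j+1}/4.
$$
Together these give
$$
H(s)-h_j(\sigma(s))\ge\frac{a_j}{4}\min\{s-s_{j+1},\ell_{j+1}\},\qquad s\ge s_{j+1}.
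$$
We can therefore choose numbers $\varepsilon_j>0$ such that
\begin{equation}\label{eps}
2\varepsilon_{j+1}<\varepsilon_j,\qquad h_j(\sigma(t_k))+2\varepsilon_j<H(t_k)\quad\mbox{whenever } t_k>s_{j+1}.
\end{equation}

\emph{Step 2: behavior on $M$.} By \eqref{slopes}, $a_js_j\le j2^{-j}a_0\ell_0$. Hence the right side of
\begin{equation}\label{small}
h_j(x)\le c_j+a_js_j+a_jd(o,x)
\end{equation}
tends to zero, uniformly on bounded sets.

On the other hand, for each $x\in M$ some $h_j(x)$ is positive. Otherwise, since $h_j(v_{j+1})>0$, the point $x$ would lie in all the closed convex sets $B_j:=\{b_{\xi_j}\le b_{\xi_j}(v_{j+1})\}$. As $b_{\xi_j}$ is $1$-Lipschitz, $v_{j+1}$ is the projection of $v_j$ onto $B_j$. This would give $d(x,v_{j+1})\le d(x,v_j)$ for all $j$, contrary to $d(o,v_j)\to\infty$.

\emph{Step 3: smoothing.} Let $\chi(u):=\max\{u,0\}^3$ and
$$
\Phi(x,t):=\sum_{j=0}^\infty\chi\Big(2+\frac{h_j(x)-t}{\varepsilon_j}\Big),\qquad(x,t)\in M\times(0,\infty).
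$$
By \eqref{small} and $\varepsilon_j\to0$, the sum is locally finite. So $\Phi$ is convex and $C^2$, and $\partial_t\Phi<0$ wherever $\Phi>0$. For fixed $x$, Step 2 shows that $\Phi(x,t)\ge8$ for small $t$ and $\Phi(x,t)=0$ for large $t$. Hence there is a unique $g(x)>0$ with $\Phi(x,g(x))=1$. The function $g$ is $C^2$ by the implicit function theorem. It is convex because its epigraph is $\{\Phi\le1\}$.

Let $[t_k,t_{k+1}]\subset[s_j,s_{j+1}]$, and put $x:=\sigma(t_{k+1})$ and $t:=H(t_{k+1})+\varepsilon_j$. The $j$th term of $\Phi(x,t)$ equals $1$. For $i<j$, \eqref{eps} gives $h_i(x)-t<-2\varepsilon_i$. For $i>j$, \eqref{before} and \eqref{eps} give $h_i(x)-t\le-\varepsilon_j<-2\varepsilon_i$. By local finiteness, all terms with $i\ne j$ vanish near $(x,t)$. Thus $g=h_j+\varepsilon_j$ near $x$, and
$$
\grad g(x)=a_j\grad b_{\xi_j}(x)=\frac{a_j}{t_{k+1}-t_k}\exp_x^{-1}\sigma(t_k).
$$
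So $x$ is a critical point of the strongly convex function in \eqref{fit}.
\end{proof}

Call $L\subset\partial M$ \emph{angularly chain connected} if, for each $\varepsilon>0$, any two of its points are joined by a finite sequence in $L$ whose consecutive terms are at angular distance at most $\varepsilon$.

\begin{theorem}\label{th:real}
Let $M$ be any Hadamard manifold and $p^0\in M$. Let $L\subset\partial M$ be nonempty and compact, with angular diameter at most $\pi/2$. Then $L$ is the limit set of \eqref{alg} for some $C$-convex map $F$ of class $C^2$, in each of the following settings:
\begin{itemize}
\item[i)] $C$ and a constant sequence $e^k=e$ are given, and a bounded sequence $\{\lambda_k\}$ is chosen suitably;
\item[ii)] $C=\mathbb{R}^2_+$, the sequence $\{\lambda_k\}$ is given, and $\{e^k\}$ is chosen suitably;
\item[iii)] $L$ is angularly chain connected, and $C$, a constant sequence $e^k=e$ and a sequence $\{\lambda_k\}$ satisfying {\bf (S)} are all given.
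\end{itemize}
\end{theorem}
\begin{proof}
Choose a sequence $\{\eta_i\}\subset L$ whose set of cluster points is $L$. Observe that, for $F=ge$ with $g$ convex and $e^k=e$, the method \eqref{alg} is the unconstrained scalar proximal method for $g$. Indeed, $g_k=g$, and a proximal step never increases $g$.

i) Let $\xi_{2i}:=\eta_i$, and let $\xi_{2i+1}$ be the midpoint of $\eta_i$ and $\eta_{i+1}$ in $(\partial M,\angle)$. In a CAT(1) triangle with sides at most $\pi/2$, spherical comparison shows that each vertex is within $\pi/2$ of the midpoint of the opposite side. So each $\xi_{2i+1}$ is within $\pi/2$ of every point of $L$. A second application shows that any two of these midpoints are within $\pi/2$ of each other. Consecutive angles are at most $\pi/4$, so \eqref{dirs} holds.

Fix a metric $\rho$ that induces the topology of $\overline M$. Put $\ell_{2i+1}:=1$. Choose $\ell_{2i}\ge1$ inductively, so large that every $x$ with $d(x,v_{2i+1})\le1$ satisfies $\rho(x,\eta_i)\le1/(i+1)$. This estimate then holds for $x=v_{2i+1}$ and $x=v_{2i+2}$. Hence $d(o,v_j)\to\infty$, and the limit set of $\{v_j\}$ is $L$.

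Choose $\{a_j\}$ satisfying \eqref{slopes}, and apply Proposition~\ref{prop:fit} with $t_k=s_k$. For $F:=ge$ and $\lambda_k:=a_k/\ell_k\le a_0$ we get $p^k=v_k$.

ii) Repeat this construction, with $a_k$ so small that also $\mu_k:=a_k/(\lambda_k\ell_k)\le1/2$. Put $F:=(g,g)$ and $e^k:=(\mu_k,\sqrt{1-\mu_k^2})$. Since $g>0$, we have $g_k=g/\mu_k$, and \eqref{fit} again gives $p^k=v_k$.

iii) Join $\eta_i$ to $\eta_{i+1}$ by a chain in $L$ with consecutive angles at most $1/(i+1)$, and concatenate these chains into a sequence $\{\xi_j\}$. It satisfies \eqref{dirs}, its set of cluster points is $L$, and
$$
\beta_j:=\frac{j}{j+1}\cos\angle(\xi_{j-1},\xi_j)\longrightarrow1.
$$
By the limit in \eqref{bus}, we can choose $\ell_0,\ell_1,\ldots\ge1$ inductively so that
$$
d(o,v_j)\ge j,\qquad -b_{\xi_j}(v_j)\ge\beta_jd(o,v_j),\qquad j\ge1.
$$
For $x=\gamma_{v_j,\xi_j}(t)$ with $t\ge0$, the gradient inequality for $b_{\xi_j}$ at $o$ gives
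$$
d(o,x)\cos\angle_o(x,\xi_j)\ge-b_{\xi_j}(x)=-b_{\xi_j}(v_j)+t\ge\beta_j\big(d(o,v_j)+t\big)\ge\beta_j\max\{j,d(o,x)\}.
$$
Thus $d(o,x)\ge j\beta_j$ and $\cos\angle_o(x,\xi_j)\ge\beta_j$ on the whole $j$th segment of $\sigma$. Consequently, for every subdivision $\{t_k\}$ as in Proposition~\ref{prop:fit}, the limit set of $\{\sigma(t_k)\}$ is $L$.

By (S), we can choose $0=k_0<k_1<\cdots$ growing so fast that the numbers $a_j:=\ell_j/(T_{k_{j+1}}-T_{k_j})$ satisfy \eqref{slopes}. Put $t_0:=0$ and $t_{k+1}:=t_k+a_j/\lambda_k$ for $k_j\le k<k_{j+1}$, so that $t_{k_j}=s_j$. With $g$ from Proposition~\ref{prop:fit} and $F:=ge$, we get $p^k=\sigma(t_k)$.
\end{proof}

It follows that the geometric hypothesis in Theorem~\ref{th:main} is necessary, even for $m=1$ and $\lambda_k=1$.

\begin{corollary}\label{cor:vis}
Fix $C$, $p^0$, a constant sequence $e^k=e$ and a sequence $\{\lambda_k\}$ satisfying {\bf (S)}. The following are equivalent:
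\begin{itemize}
\item[i)] $M$ is a visibility manifold;
\item[ii)] $\{p^k\}$ converges in $\overline M$ for every $C$-convex $F$;
\item[iii)] $\{p^k\}$ converges in $\overline M$ for every $C$-convex $F$ of class $C^2$.
\end{itemize}
\end{corollary}
\begin{proof}
By Theorem~\ref{th:main}, i) implies ii), which implies iii). If i) fails, two distinct points of $\partial M$ are at angular distance less than $\pi$. Let $L$ be a subarc, of length in $(0,\pi/2]$, of the angular geodesic joining them. It is angularly chain connected, and it is compact in the cone topology because $\angle_o\le\angle$. By Theorem~\ref{th:real} iii), it is the limit set for some $C^2$ map. So iii) fails.
\end{proof}

In Euclidean space the classification is also complete for fixed parameters.

\begin{corollary}\label{cor:eucl}
Let $M=\mathbb{R}^n$. Fix $C$, $p^0$, a constant sequence $e^k=e$ and a sequence $\{\lambda_k\}$ satisfying {\bf (S)} and $\inf_k\lambda_k>0$. A subset $L$ of the unit sphere is the set of cluster points of $p^k/\|p^k\|$, for some $C$-convex $F$ with $\|p^k\|\to\infty$, if and only if $L$ is nonempty, compact and connected and $\langle u,u'\rangle\ge0$ for all $u,u'\in L$.
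\end{corollary}
\begin{proof}
Here $\angle$ is the spherical metric, so connected sets are angularly chain connected. Sufficiency thus follows from Theorem~\ref{th:real} iii). For necessity, Theorem~\ref{th:main} leaves only connectedness to be proved. Put $g:=f_e\circ F$. Lemma~\ref{lem:basic} i), and \eqref{basic} with $q=p^{k+2}$ together with the triangle inequality, give
$$
\lambda_{k+1}d_{k+1}^2\le g(p^{k+1})-g(p^{k+2})\le\lambda_kd_kd_{k+1}.
$$
So $\{\lambda_kd_k\}$ is nonincreasing and $\{d_k\}$ is bounded. Hence the distance between consecutive terms of $p^k/\|p^k\|$ tends to zero. In a compact metric space, such a sequence has a connected set of cluster points.
\end{proof}

\section{Final Remarks}\label{sec5}

Theorems~\ref{th:main} and~\ref{th:real} determine, on every Hadamard manifold, all limit sets at infinity that the method can produce with the parameters allowed in \cite{BFP}. A finer question arises when $e^k$ and $\lambda_k$ are required to be constant. The proof of Corollary~\ref{cor:eucl} shows, on any $M$, that the limit set is then connected in the cone topology, while Theorem~\ref{th:real} iii) realizes the angularly chain connected sets. This settles the question in $\mathbb{R}^n$, and Theorem~\ref{th:main} settles it on visibility manifolds. We do not know the exact condition for constant parameters on other manifolds, for example on the positive definite matrices.

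\begin{thebibliography}{99}
\bibitem{Bacak} Ba\v{c}\'ak, M.: The proximal point algorithm in metric spaces. Israel J. Math. \textbf{194}, 689--701 (2013).

\bibitem{BGS} Ballmann, W., Gromov, M., Schroeder, V.: Manifolds of Nonpositive Curvature. Birkh\"auser, Boston (1985).

\bibitem{BDM} Bauschke, H.H., Douglas, G.R., Moursi, W.M.: On a result of Pazy concerning the asymptotic behaviour of nonexpansive mappings. J. Fixed Point Theory Appl. \textbf{18}, 297--307 (2016).

\bibitem{Beardon} Beardon, A.F.: The dynamics of contractions. Ergodic Theory Dynam. Systems \textbf{17}, 1257--1266 (1997).

\bibitem{BCM} Bento, G.C., Cruz Neto, J.X., Meireles, L.V.: Proximal point method for locally Lipschitz functions in multiobjective optimization of Hadamard manifolds. J. Optim. Theory Appl. \textbf{179}, 37--52 (2018).

\bibitem{BFP} Bento, G.C., Ferreira, O.P., Pereira, Y.R.L.: Proximal point method for vector optimization on Hadamard manifolds. arXiv:1512.06081 (2015).

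\bibitem{BIS} Bonnel, H., Iusem, A.N., Svaiter, B.F.: Proximal methods in vector optimization. SIAM J. Optim. \textbf{15}, 953--970 (2005).

\bibitem{BH} Bridson, M.R., Haefliger, A.: Metric Spaces of Non-Positive Curvature. Springer, Berlin (1999).

\bibitem{CL} Caprace, P.-E., Lytchak, A.: At infinity of finite-dimensional CAT(0) spaces. Math. Ann. \textbf{346}, 1--21 (2010).

\bibitem{DST} Daniilidis, A., Salas, D., Tapia-Garc\'ia, S.: Determination of (unbounded) convex functions via Crandall--Pazy directions. arXiv:2504.07259 (2025).

\bibitem{DL} Durand-Cartagena, E., Lemenant, A.: Self-contracted curves are gradient flows of convex functions. Proc. Amer. Math. Soc. \textbf{147}, 2517--2531 (2019).

\bibitem{EO} Eberlein, P., O'Neill, B.: Visibility manifolds. Pacific J. Math. \textbf{46}, 45--109 (1973).

\bibitem{FO} Ferreira, O.P., Oliveira, P.R.: Proximal point algorithm on Riemannian manifolds. Optimization \textbf{51}, 257--270 (2002).

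\bibitem{HI} Heintze, E., Im Hof, H.-C.: Geometry of horospheres. J. Differential Geom. \textbf{12}, 481--491 (1977).

\bibitem{HS} Hirai, H., Sakabe, K.: Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. arXiv:2404.09746 (2024).

\bibitem{JDST} Ji, Z., Dud\'ik, M., Schapire, R.E., Telgarsky, M.: Gradient descent follows the regularization path for general losses. COLT 2020, arXiv:2006.11226.

\bibitem{KLM} Kapovich, M., Leeb, B., Millson, J.: Convex functions on symmetric spaces, side lengths of polygons and the stability inequalities for weighted configurations at infinity. J. Differential Geom. \textbf{81}, 297--354 (2009).

\bibitem{Karlsson} Karlsson, A.: Non-expanding maps and Busemann functions. Ergodic Theory Dynam. Systems \textbf{21}, 1447--1457 (2001).

\bibitem{KM} Karlsson, A., Margulis, G.A.: A multiplicative ergodic theorem and nonpositively curved spaces. Comm. Math. Phys. \textbf{208}, 107--123 (1999).

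\bibitem{Ohta} Ohta, S.: Discrete-time gradient flows for unbounded convex functions on Gromov hyperbolic spaces. arXiv:2503.19652 (2025).

\bibitem{PBM} Papa Quiroz, E.A., Baygorrea Cusihuallpa, N., Maculan, N.: Inexact proximal point methods for multiobjective quasiconvex minimization on Hadamard manifolds. J. Optim. Theory Appl. \textbf{186}, 879--898 (2020).

\bibitem{Ryu} Ryu, E.K.: Cosmic divergence, weak cosmic convergence, and fixed points at infinity. arXiv:1709.02838 (2017).
\end{thebibliography}

\end{document}
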